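# The Size of the Repulsion Effect in Spatial File Sharing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatial peer-to-peer model of Baccelli, Mathieu and Norros, peers arrive as a Poisson rain, serve each other at a distance-dependent rate, and leave after downloading an exponentially distributed amount. Their repulsion theorem implies that the ratio $M$ of the mean latency to its fluid prediction is at least 1. We determine the size of this effect. Our results hold for every integrable bit rate function that is non-increasing in the distance, on every torus $\mathbb R^d/L\mathbb Z^d$ and in any stationary regime on $\mathbb R^d$. At all loads, the repulsion is comparable to one explicit integral, and the known heuristic for $M-1$ is correct up to factors depending only on $d$. Near the fluid limit, under a Lindeberg-type condition, we find the exact leading term of $M-1$. For TCP in dimension two it is $\log N_f/(4N_f)$, where $N_f$ is the fluid number of neighbors. Finally, in dimension two, we disprove the conjectured density of the hard-core regime.

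## I. Introduction

When the network rather than the access link limits a file sharing system, nearby peers exchange data faster than distant ones. The model of [1] describes this situation. Its fluid approximation predicts a mean latency $W_f$ that decreases as the inverse square root of the load.

The true mean latency is $W_o=MW_f$. The main theorem of [1] states that a typical peer receives no more bandwidth than a typical location would, which gives $M\ge1$. The authors also argue that $M\to1$ when neighbors are numerous, propose a heuristic value $\hat M$, and conjecture the behavior of $M$ when neighbors are rare.

The inequality $M\ge 1$ says that the fluid prediction is optimistic. To use the prediction, one needs to know by how much.

### A. Contributions

Throughout, file sizes are exponential, and the bit rate function is integrable and non-increasing in the distance. It may be unbounded and have infinite range.

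**A two-sided repulsion theorem.** Theorem 1 bounds the relative loss of rate of a typical peer, from above and from below, by multiples of an explicit number $\varepsilon$. The constants do not depend on the load, the bit rate function or the size of the domain. It follows that $M-1$ is always comparable to $\hat M-1$, and that the latency is within $O(\sqrt\varepsilon)$ of an exponential law.

**The exact correction to the fluid limit.** Theorem 2 gives the leading term of $M-1$ when $\varepsilon\to0$ and very fast links contribute negligibly to $\varepsilon$. This covers both basic planar models of [1], TCP and UDP.

**The hard-core conjecture.** Conjecture 1 of [1] predicts $N_fM\to1$ as $N_f\to0$. Theorem 3 shows that $N_fM>1.01$ at every load, for every finite-range model in dimension two (on the plane, or on a torus of side larger than twice the range).

### B. Related Work

The repulsion inequality is proved on the torus in [1]. The convergence $M\to1$ is Theorem 2 there. It has no rate, and its proof is a sketch for bounded bit rate functions, which excludes TCP. The model is developed further in [2].

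The closest later work is [3]. For bounded, integrable, non-increasing bit rate functions on $\mathbb R^d$, it constructs the unique stationary regime, derives balance equations for the moment measures, and proves the repulsion inequality. Identities (7) and (8) below come from [1] and [3]. To our knowledge, no matching upper and lower bounds on the repulsion were known.

Finkelshtein and Kondratiev [4] bound the density of such processes using superstability of the kernel. The upper bound in our Lemma 2 rests on the same idea. In spatial ecology, perturbation expansions for long-range kernels express corrections to the mean field as Fourier integrals [5]. The coefficient in Theorem 2 is what such a linearization predicts. Here it is proved for the stationary state, including the singular TCP kernel.

Several tools are adapted from elsewhere. Lemma 1 is an entropy production estimate in the tradition of [6]. The test functions of Section VIII were suggested by Kruzhkov's entropies [7], and the cone argument used there is Stone's [8]. Theorem 3 uses the moment theorem of L. Fejes Tóth [9].

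## II. A Toy Example

Suppose that all pairs of peers interact at the same rate, and let $N$ be the population predicted by the fluid model. It is shown in [1] that $M=I_0(2N)/I_1(2N)$, where $I_0,I_1$ are modified Bessel functions. Hence $1-1/M$ tends to 1 as $N\to0$, and is equivalent to $1/(4N)$ as $N\to\infty$.

So $1-1/M$ is comparable to $\min(1/N,1)$. This is the fraction of a peer's fluid rate that a single link supplies, capped at 1. We shall see that the same rule holds in the presence of geometry, once this fraction is averaged over links.

## III. Network Limited P2P Systems

### A. Dynamics

The domain $D$ is $\mathbb R^d$ or the torus $\mathbb R^d/L\mathbb Z^d$, and $|x|$ is the distance from $x$ to the origin. Peers arrive according to a Poisson process of intensity $\lambda$ on $D\times\mathbb R$. In configuration $\Phi$, the download rate at $z\in D$ is
$$A(z)=\sum_{y\in\Phi\setminus\{z\}}f(z-y).$$
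File sizes are exponential with mean $F$, so a peer at $x$ leaves at rate $A(x)/F$.

### B. Examples of Bit Rate Functions

The basic cases of [1] have $d=2$ and a range $R$. For TCP, $f(x)$ is proportional to $|x|^{-1}1_{|x|\le R}$. For UDP, it is proportional to $1_{|x|\le R}$. Whenever a range $R$ is mentioned on a torus, we assume $L>2R$.

### C. Mathematical Assumptions

We assume that $f\ge0$ is a non-increasing function of $|x|$ and that $0<a:=\int_Df<\infty$.

A *stationary regime* is an assignment of finite lifetimes to the arrivals with the following properties:

- its law is invariant under translations of space and time;
- the density $\beta_o$ of living peers is finite;
- in some filtration, arrivals are Poisson, each living peer $x$ leaves with stochastic intensity $A(x)/F$, and no two events are simultaneous.

Such a regime exists on the torus [1], and on $\mathbb R^d$ for bounded $f$ [3]. For unbounded $f$ on $\mathbb R^d$ we do not address existence, and our results apply to any stationary regime.

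We write $\mathbb E$ for the stationary expectation and $\mathbb E_0$ for the Palm expectation. The letter $C$ denotes finite constants that depend only on $d$.

## IV. Mathematical Analysis

### A. Fluid Limit and Dimensional Analysis

The fluid density, rate and latency are
$$\beta_f=\sqrt{\lambda F/a},\qquad \mu_f=\sqrt{\lambda Fa},\qquad W_f=F/\mu_f .$$
By Little's law, $M=W_o/W_f=\beta_o/\beta_f$. In the planar examples, $N_f=\pi R^2\beta_f$. We introduce two dimensionless numbers:
$$\varepsilon=\frac1a\int_D f\,\min\Big(\frac f{\mu_f},1\Big),\qquad \varepsilon'=\frac1a\int_D f\,\min\Big(\frac f{\mu_f},1\Big)^2 .$$
They satisfy $0<\varepsilon'\le\varepsilon\le1$. For fixed $f$ and $F$, $\varepsilon\to0$ as $\lambda\to\infty$.

From now on we use *fluid units*: volume is measured in units of $1/\beta_f$, time in units of $W_f$, and data in units of $F$. Then
$$\lambda=F=\int f=1,\qquad \beta_o=M,\qquad \varepsilon=\int\min(f^2,f),\qquad \varepsilon'=\int\min(f^3,f).$$

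### B. Fluid as a Two-Sided Bound

**Theorem 1 (Size of the repulsion).** *Under the assumptions of Section III-C, every stationary regime satisfies*
$$\frac{\varepsilon}{70}\le1-\frac1M\le C\varepsilon, \tag{1}$$
*and consequently*
$$\frac{\varepsilon}{70}\;\mathbb E[A(0)]\;\le\;\mathbb E[A(0)]-\mathbb E_0[A(0)]\;\le\;C\varepsilon\;\mathbb E[A(0)]. \tag{2}$$

The proof is in Section VIII. The repulsion theorem of [1], [3] is the statement that the middle term of (2) is non-negative.

**Corollary 1.** *The total variation distance between the latency of a typical peer and the exponential law of mean $W_f$ is at most $C\sqrt\varepsilon$.*

*Proof.* Let $\tau$ be the latency of a typical arrival and $A_t$ its rate at age $t$. Put $G(t)=\mathbb P(\tau>t)$ and $v(t)=\mathbb E[(A_t-1)1_{\tau>t}]$. Campbell's formula in space and time, followed by (8) below, gives
$$\|v\|_1\le M\,\mathbb E_0|A(0)-1|\le\sqrt{2M(M-1)}.$$
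The density of $\tau$ is $-G'=G+v$, so $G(t)-e^{-t}=-\int_0^te^{-(t-s)}v(s)\,ds$. The density is therefore within $2\|v\|_1$ of $e^{-t}$ in $L^1$. If $M\le2$, (1) concludes. If $M>2$, (1) bounds $\varepsilon$ from below and the claim is trivial. ∎

### C. Heuristic

In fluid units and for general $f$, the heuristic value $\hat M$ of [1] is the unique solution of
$$\hat M^2\int\frac{f}{1+\hat Mf}=1. \tag{3}$$
It satisfies $\hat M>1$.

**Corollary 2.** *At every load, $(\hat M-1)/1120\le M-1\le C(\hat M-1)$.*

*Proof.* Equation (3) reads $1-\hat M^{-2}=\int \hat Mf^2/(1+\hat Mf)$. Hence
$$\varepsilon/2\le1-\hat M^{-2}\le\hat M\varepsilon,$$
which gives $\hat M\varepsilon\le4(\hat M-1)$ and $\hat M-1\le\hat M^2\varepsilon$. Lemma 2 below shows that $\hat M/2\le M\le2^{d+1}\hat M$.

By (1), $M-1\le CM\varepsilon\le C(\hat M-1)$. If $\hat M\le4$, then $M-1\ge\varepsilon/70\ge(\hat M-1)/1120$. If $\hat M>4$, then $M-1\ge\hat M/4$. ∎

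### D. First Correction to the Fluid Limit

A tilde denotes the Fourier transform, and $dk$ is the Plancherel measure. It is Lebesgue measure divided by $(2\pi)^d$ when $D=\mathbb R^d$, and gives mass $1/|D|$ to each frequency on the torus. Lemma 2 shows that $1+\tilde f\ge2^{-d}$.

**Theorem 2.** *Fix $d$, and consider any sequence of stationary regimes as in Section III-C with $\varepsilon\to0$ and $\varepsilon'/\varepsilon\to0$. In fluid units, with $g=\min(f,1)$,*
$$M-1\sim\frac{\sigma^2}2,\qquad\text{where}\quad \sigma^2=\int\frac{\tilde g(k)^2}{1+\tilde f(k)}\,dk .$$

The proof is in Section IX. By dominated convergence, the hypotheses hold as $\lambda\to\infty$ for any fixed square integrable $f$. They also hold for TCP, which is not square integrable.

**Corollary 3.** *Let $d=2$ and $N_f\to\infty$. For TCP, on tori or in any stationary regime on the plane,*
$$M-1\sim\frac{\log N_f}{4N_f}. \tag{4}$$
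*For UDP on the plane, with $j(t)=2J_1(t)/t$ and $J_1$ the Bessel function,*
$$M-1\sim\frac1{4N_f}\int_0^\infty\frac{t\,j(t)^2}{1+j(t)}\,dt. \tag{5}$$

*Proof.* In fluid units, $\pi R^2=N_f$. For UDP with $N_f\ge1$, we have $g=f$, $\varepsilon=1/N_f$, $\varepsilon'=1/N_f^2$ and $\tilde f(k)=j(R|k|)$. Polar coordinates give (5).

For TCP, $f(x)=1_{|x|\le R}/(2\pi R|x|)$. For $N_f\ge1$,
$$\varepsilon=\frac{1+\log2N_f}{2N_f},\qquad \varepsilon'\le\frac1{N_f},\qquad \|g\|_2^2=\frac{\frac12+\log2N_f}{2N_f}.$$
Fix $\delta\in(0,1)$ and let $f_1=f1_{|x|>\delta R}$. Then $\|f-f_1\|_1=\delta$ and $\|f_1\|_2^2=\log(1/\delta)/(2N_f)=o(\varepsilon)$. Since $|\tilde g|\le1$,
$$\big|\sigma^2-\|g\|_2^2\big|\le4\int\tilde g^2|\tilde f|\,dk\le4\delta\|g\|_2^2+4\|g\|_2\|f_1\|_2\le4\delta\varepsilon+o(\varepsilon).$$
As $\delta$ is arbitrary, (4) follows. ∎

For TCP, (3) gives $\hat M-1\sim\log N_f/(4N_f)$, so the heuristic has the right leading term. For UDP it gives $0.5/N_f$, whereas numerical evaluation of (5) gives about $0.33/N_f$.

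### E. Hard-Core Regime

**Theorem 3.** *Let $d=2$ and let $f$ vanish for $|x|>R$. On the plane or on a torus with $L>2R$, every stationary regime satisfies*
$$N_fM=\pi R^2\beta_o>1.01 .$$

The proof is in Section X. Thus the limit $N_fM\to1$ in Conjecture 1 of [1] is false, for both TCP and UDP. The conjectured order is right: $\hat M\sim1/N_f$ as $N_f\to0$ in both cases [1], so $N_fM$ stays bounded by Corollary 2.

The reason for the failure is geometric. Density $1/(\pi R^2)$ would force every newcomer to find exactly one peer in range, and discs do not tile the plane. The value $M=31.6$ reported in [1] for $N_f=1/32$ lies below our bound. It was obtained with a discrete-time simulator, which presumably explains the difference.

### F. Toy Example Revisited

In Section II, $f=1/N$ on a torus of volume $N$, so $\varepsilon=\min(1/N,1)$, and Theorem 1 is the rule observed there. Only the frequency $0$ contributes to $\sigma^2$, which equals $1/(2N)$ for $N\ge1$. Theorem 2 gives $M-1\sim1/(4N)$, in agreement with the Bessel formula.

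## V. Conclusion

For exponential file sizes and non-increasing integrable bit rate functions, the single number $\varepsilon$ governs the accuracy of the fluid model at every load. We have not optimized the upper constant in Theorem 1, and the proof gives a large one. The leading term of $M-1$ when $\varepsilon'$ is comparable to $\varepsilon$ is left open, as is the true limiting density in the hard-core regime.

## VI. Appendix: Balance Equations

Write $\langle\cdot\rangle=M\,\mathbb E_0[\cdot]$ for the mean of a sum over peers, per unit volume. Sums over $y$ run over $\Phi\setminus\{0\}$. Put
$$A=A(0),\qquad S=\sum_yf(y)A(y).$$
Note that $\mathbb EA=\langle1\rangle=M$. For a translation invariant function $u(x,y)$ of two points and of $\Phi$, the refined Campbell formula and the mass transport principle [10] give
$$\mathbb E\sum_yu(0,y)=\Big\langle\int u(z,0)\,dz\Big\rangle,\qquad \Big\langle\sum_yu(0,y)\Big\rangle=\Big\langle\sum_yu(y,0)\Big\rangle. \tag{6}$$

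We use rate conservation in the following form. Let $U_t$ be a finite stationary process whose increments are the absolutely convergent sums of its jumps. If its upward jumps have a finite mean total size per unit time, then its downward jumps have the same mean. Indeed, $(U_1-U_0)^+$ is integrable and $U_1,U_0$ have the same law, so truncation gives $\mathbb E(U_1-U_0)=0$.

Shot noises with integrable kernels are sums of their jumps in this sense. In bounded time, arrivals add a finite amount, and departures remove at most what was present or added. The same then holds for the Lipschitz functions of shot noises used below.

Let $\Lambda\subset D$ be a cube. Rate conservation for $\Phi(\Lambda)$ gives $\langle A\rangle=1$. Next let $q\ge0$ be even and integrable, and consider $\sum_{x\in\Phi\cap\Lambda}\sum_{y\in\Phi\setminus\{x\}}q(x-y)$. Per unit volume, it increases at mean rate $2M\int q$. It decreases through the departure of $x$ or of $y$, and the two contributions are equal by (6). Hence
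$$\Big\langle A\sum_yq(y)\Big\rangle=\Big\langle\sum_yq(y)A(y)\Big\rangle=M\int q. \tag{7}$$
Taking $q=f$, we obtain
$$\langle A\rangle=1,\qquad\langle A^2\rangle=\langle S\rangle=M,\qquad\langle(A-1)^2\rangle=2(M-1). \tag{8}$$
In particular $M\ge1$ and $\mathbb E_0A/\mathbb EA=M^{-2}$, so (1) implies (2).

For a function $r(t,s)$ of a rate $t$ and a jump $s$, define
$$Jr=\int r(A,f(y))\,dy+\sum_yA(y)\,r(A,-f(y)).$$
If $r(t,s)=\rho(|s|)$ with $\rho\ge0$, then (6) and (7) give
$$\mathbb E[Jr]+\langle Jr\rangle=(2+2M)\int\rho(f). \tag{9}$$

Let $\psi$ have a bounded Lipschitz derivative, and put $r_\psi(t,s)=\psi(t+s)-\psi(t)-s\psi'(t)$. Then $|r_\psi|$ is at most a multiple of $\min(s^2,|s|)$, and $r_\psi\ge0$ if $\psi$ is convex. Rate conservation for $\psi(A(0))$ and for $\sum_{x\in\Phi\cap\Lambda}\psi(A(x))$ gives, respectively,
$$\mathbb E[\psi'(A)(1-S)]+\mathbb E[Jr_\psi]=0, \tag{10}$$
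$$\mathbb E\psi(A)-\langle A\psi(A)\rangle+\langle\psi'(A)(1-S)\rangle+\langle Jr_\psi\rangle=0. \tag{11}$$
The first two terms of (11) account for the arrival and departure of $x$ itself. All terms are finite by (6), (8) and (9).

## VII. Appendix: Two Lemmas

The first lemma compares the views from a location and from a peer. For a function $u$ of the configuration, $u^!$ denotes its value after the peer at the origin is removed.

**Lemma 1.** *For every bounded measurable $u$,*
$$\mathbb Eu\le\langle e^{u^!}-1\rangle+2(M-1).$$

*Proof.* Let $\Lambda$ be a cube, or the whole torus, and let $\Pi$ be the law of the unit Poisson process on $\Lambda$. The set $\Phi_\Lambda=\Phi\cap\Lambda$ is a finite subset of the arrival positions in $\Lambda$, which form a countable family of independent uniform points. Its law therefore has a density $h(\omega)$ with respect to $\Pi$. Put $h^+(x,\omega)=h(\omega\cup\{x\})$.

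Let $U$ be $\log h$ truncated to $[-n,n]$, and let $\ell_n(x,\omega)=U(\omega\cup\{x\})-U(\omega)$. Rate conservation for $U(\Phi_\Lambda)$ gives
$$\mathbb E\int_\Lambda\ell_n(x,\Phi_\Lambda)\,dx=\mathbb E\sum_{x\in\Phi_\Lambda}A(x)\,\ell_n(x,\Phi_\Lambda\setminus\{x\}).$$
For $t\ge0$ and real $\ell$, Young's inequality gives
$$-t\ell\le t\log t-t+e^{-\ell}\le(t-1)^2+e^{-\ell}-1.$$
Apply this with $t=A(x)$. By (8) and the Mecke formula for $\Pi$,
$$\iint\big[h^+(1-e^{-\ell_n})-h\ell_n\big]\,dx\,d\Pi\le2(M-1)|\Lambda|. \tag{12}$$

The function $\ell\mapsto h^+(1-e^{-\ell})-h\ell$ is concave, vanishes at $0$, and has its supremum at $\ell_*=\log(h^+/h)\in[-\infty,\infty]$. (It is identically zero if $h=h^+=0$.) The number $\ell_n$ lies between $0$ and $\ell_*$ and tends to $\ell_*$. So the integrand in (12) is non-negative and tends to the supremum. By Fatou's lemma, (12) holds with any bounded measurable $\ell(x,\omega)$ in place of $\ell_n$.

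On the torus, take $\ell(x,\omega)=-u(\omega-x)$. On $\mathbb R^d$, suppose first that $u$ depends only on the configuration in a ball $B$. Make the same choice when $x+B\subset\Lambda$, and take $\ell=0$ otherwise. Divide by $|\Lambda|$ and let $\Lambda\uparrow\mathbb R^d$. A general $u$ is approximated by uniformly bounded local functions, in $L^1$ of the sum of the stationary and reduced Palm laws. ∎

**Lemma 2.** *We have $1+\tilde f\ge2^{-d}$ and $\hat M/2\le M\le2^{d+1}\hat M$.*

*Proof.* For $s>0$, the set $\{f>s\}$ is a ball. Let $B_s$ be the open ball of half its radius, so that $|B_s|\ge2^{-d}|\{f>s\}|$. For $t\in(0,\infty]$ define, omitting empty balls,
$$q_t=\int_0^t\frac{1_{B_s}*1_{B_s}}{|B_s|}\,ds .$$
Then $0\le q_t\le\min(f,t)$, $\tilde q_t\ge0$ and $\int q_t\ge2^{-d}\int\min(f,t)$. In particular, $\tilde f\ge-\int(f-q_\infty)\ge2^{-d}-1$.

Next,
$$M^2|B_s|^2\le\mathbb E[\Phi(B_s)^2]=M|B_s|+\Big\langle\sum_y(1_{B_s}*1_{B_s})(y)\Big\rangle .$$
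Dividing by $|B_s|$ and integrating over $s\le t$ gives $M^2\int q_t\le Mt+\langle A\rangle$. With $t=1/M$,
$$2^{d+1}\ge M^2\int\min(f,1/M)\ge M\int\frac{Mf}{1+Mf}.$$
If $M\ge\hat M$, the last integral is at least $1/\hat M$ by (3). This proves the upper bound on $M$.

For the lower bound, put $t=1/\hat M$ and $q=f/(f+t)$. Then $\int q=t$ by (3), and $\sum_yq(y)\ge A/(A+t)$. By (7) and the Cauchy–Schwarz inequality,
$$Mt\ge\Big\langle\frac{A^2}{A+t}\Big\rangle\ge\frac{\langle A\rangle^2}{\langle A+t\rangle}=\frac1{1+Mt}.$$
Hence $Mt>1/2$. ∎

## VIII. Appendix: Proof of Theorem 1

### A. Lower Bound

Let $\psi(t)=(t-1)^2/2$ on $[0,2]$ and $\psi(t)=t-3/2$ for $t\ge2$. For $s,t\ge0$,
$$t\psi(t)\le\tfrac98(t-1)^2,\qquad\psi'(t)(t-1)\le(t-1)^2,$$
$$\psi'(s)(t-1)\le\psi(t)+\tfrac12\psi'(s)^2\le\psi(t)+\psi(s).$$
Write $S-1=(A-1)+\sum_yf(y)(A(y)-1)$ in (11), and drop the term $\mathbb E\psi(A)\ge0$. Using (6) and (8),
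$$\langle Jr_\psi\rangle\le3\langle A\psi(A)\rangle+\langle(A-1)^2\rangle\le\tfrac{35}4(M-1).$$

For $t\le3/2$ and $s\ge0$,
$$r_\psi(t,s)\ge\int_0^{\min(s,1/2)}(s-u)\,du\ge\tfrac38\min(s^2,s).$$
Markov's inequality gives $\langle1_{A\le3/2}\rangle\ge M-2/3\ge M/3$. Hence $\langle Jr_\psi\rangle\ge M\varepsilon/8$, and $M-1\ge M\varepsilon/70$.

### B. Upper Bound

We prove a more general estimate, which also serves for Theorem 2. Fix $\theta\in[0,1/2]$ and define
$$\varphi(t)=\int_1^t1_{\theta<|\log u|<1}\,\frac{du}u,\qquad\psi(t)=\int_1^t\varphi(u)\,du .$$
The function $\varphi$ is non-decreasing, $e$-Lipschitz and bounded by 1 in absolute value. Its key property is $\varphi(1/t)=-\varphi(t)$, with $1/0=\infty$. Let $\chi$ be a function with
$$\chi'(t)=t\varphi(t)-\psi(t)=\int_1^tu\,d\varphi(u).$$
Both $\psi$ and $\chi$ are convex, and their derivatives are bounded and Lipschitz uniformly in $\theta$. Put
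$$\nu_\theta=\mathbb E[Jr_\chi]+\langle Jr_\psi\rangle,\qquad V_\theta=\mathbb E[(1+A)\varphi(A)^2]+\langle(1+A^2)\varphi(A)^2\rangle .$$

**Lemma 3.** *For every $\theta\in[0,1/2]$ and $b\ge1$,*
$$V_\theta\le CZ,\qquad\text{where}\quad Z=e^b(\nu_\theta+M\varepsilon')+\frac{M-1}b .$$

*Proof. Step 1: rates at a peer and at nearby locations are almost reciprocal.* We show that
$$Q:=\Big\langle\int f(z)\big(\varphi(A(z))+\varphi(A)\big)^2dz\Big\rangle\le6\nu_\theta. \tag{13}$$
Adding (10) for $\chi$ to (11) for $\psi$ gives
$$\nu_\theta=\mathbb E[\chi'(A)S-A\varphi(A)]+\langle A\psi(A)+\varphi(A)S-\varphi(A)\rangle. \tag{14}$$
Define
$$\Gamma(s,t)=\int_{1/t}^s(tu-1)\,d\varphi(u),\qquad p(t)=\int_1^{1/t}(1-tu)\,d\varphi(u).$$
Then $0\le p(t)\le1+t$, $p(t)=t\psi(1/t)$ for $t>0$, and $p(0)=-\varphi(0)$. Moreover $t\chi'(s)-\varphi(s)=\Gamma(s,t)-p(t)$. By (6), the first term of (14) is
$$\mathbb E\sum_yf(y)\big[\chi'(A)A(y)-\varphi(A)\big]=\Big\langle\int f(z)\,\Gamma(A(z),A)\,dz\Big\rangle-\langle p(A)\rangle .$$
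By (6) again, the second term of (14) is
$$\Big\langle\sum_yf(y)\big[\psi(A(y))+\varphi(A)A(y)\big]-\varphi(A)\Big\rangle. \tag{15}$$
For $s>0$, the tangent to $\psi$ at $1/s$ has slope $-\varphi(s)$, so by convexity
$$\psi(t)+\varphi(s)t\ge\psi(1/s)+\frac{\varphi(s)}s=\frac{p(s)+\varphi(s)}s .$$
Since $\sum_yf(y)=A$, the expression inside (15) is at least $p(A)$. This also holds when $A=0$. The terms in $p$ cancel, and
$$\nu_\theta\ge\Big\langle\int f(z)\,\Gamma(A(z),A)\,dz\Big\rangle .$$
Finally, $|tu-1|\ge\frac13\min(|\log tu|,2)\ge\frac13|\varphi(u)-\varphi(1/t)|$. Integrating gives $\Gamma(s,t)\ge\frac16(\varphi(s)+\varphi(t))^2$, which proves (13).

*Step 2: from peers to locations.* Let
$$\Theta=\frac14\int f(z)\big(\varphi(A(z))+\varphi(A)\big)^2dz\in[0,1].$$
Removing the peer at the origin leaves $A$ unchanged, and changes $\varphi(A(z))$ by at most $e\min(f(z),1)$. Hence $\langle\Theta^!\rangle\le Q/2+4M\varepsilon'$. Lemma 1 with $u=b\Theta$, together with $e^{b\Theta}-1\le e^b\Theta$, gives
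$$b\,\mathbb E\Theta\le e^b\langle\Theta^!\rangle+2(M-1).$$
Thus $\mathbb E\Theta\le CZ$. Let $\varrho$ be the spectral measure of the uncentered stationary field $\varphi(A(z))$. By Lemma 2,
$$\mathbb E\Theta=\tfrac12\int(1+\tilde f)\,d\varrho\ge2^{-d-1}\,\mathbb E[\varphi(A)^2].$$
Therefore $\mathbb E[\varphi(A)^2]\le CZ$.

*Step 3: large rates at locations.* Let $\varphi_\pm$ be the positive and negative parts of $\varphi$. For every $z$,
$$\varphi_+(A)\le|\varphi(A)+\varphi(A(z))|+\varphi_-(A(z)).$$
Square, integrate against $f$, and use (6). Since $\varphi_-(t)=0$ for $t\ge1$,
$$\langle\varphi_+(A)^2\rangle\le2Q+2\,\mathbb E[A\varphi_-(A)^2]\le CZ.$$
As $\varphi(t)\ge1/2$ for $t>3$, we get $\langle1_{A>3}\rangle\le CZ$.

Partition $\mathbb R^d\setminus\{0\}$ into $n_d$ cones, in each of which any two vectors form an angle of at most $\pi/3$. On the torus, represent points in the cube centered at $0$. In a given cone, consider the peers $y$ with $A(y)\le3$, if any, and let $y_1$ be the one closest to the origin. Every other such peer satisfies $|y-y_1|\le|y|$, hence $f(y)\le f(y-y_1)$. Together, these peers contribute at most $f(y_1)+A(y_1)\le4+(f(y_1)-1)^+$ to $A$. Therefore
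$$A\le4n_d+\sum_y(f(y)-1)^++\sum_yf(y)1_{A(y)>3}.$$
Since $\int(f-1)^+\le\varepsilon'$, we obtain $\mathbb E(A-4n_d)^+\le M\varepsilon'+\langle1_{A>3}\rangle\le CZ$. With Step 2,
$$\mathbb E[(1+A)\varphi(A)^2]\le CZ.$$
By (6), it also follows that
$$\langle\varphi(A)^2\rangle\le2Q+2\,\mathbb E[A\varphi(A)^2]\le CZ.$$

*Step 4: large rates at peers.* Let $\psi_1$ be the $C^1$ function that vanishes on $[0,2]$ and has $\psi_1''=1_{(2,e)}$. Since $e^\theta<2$, we have $\psi_1''\le e\psi''$, so $r_{\psi_1}\le e\,r_\psi$. Since $\varphi\ge\log2-1/2>0$ on $[2,\infty)$, we have $\psi_1(t)\le Ct\varphi(t)^2$ and $0\le\psi_1'\le C\varphi^2$. Apply (11) to $\psi_1$ and drop the term containing $S$:
$$\langle A\psi_1(A)\rangle\le\mathbb E\psi_1(A)+\langle\psi_1'(A)\rangle+e\nu_\theta\le CZ .$$
The inequality $t^2\varphi(t)^2\le C(\varphi(t)^2+t\psi_1(t))$ completes the proof. ∎

Now take $\theta=0$. Then $\varphi(t)^2=\min(\log^2t,1)$, so $(t-1)^2\le C(1+t^2)\varphi(t)^2$. By (9), $\nu_0\le CM\varepsilon$. Thus (8) and Lemma 3 give
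$$M-1\le CV_0\le Ce^bM\varepsilon+\frac Cb(M-1).$$
Choose $b$, depending only on $d$, so that the last coefficient is at most $1/2$. As $M$ is finite,
$$M-1\le CM\varepsilon\qquad\text{and}\qquad V_0\le CM\varepsilon. \tag{16}$$
This proves Theorem 1. ∎

## IX. Appendix: Proof of Theorem 2

By (16), $M-1=O(\varepsilon)$ and $V_0=O(\varepsilon)$. The $o(\varepsilon)$ terms below are taken along the sequence of regimes, with all auxiliary parameters fixed.

*Step 1: nonlinear jumps are negligible.* For $\delta\in(0,1)$, let
$$w_\delta(t,s)=\min(s^2,|s|)\,1\{|t-1|>\delta\text{ or }|s|>\delta\}.$$
We claim that
$$\mathbb E[Jw_\delta]+\langle Jw_\delta\rangle=o(\varepsilon). \tag{17}$$
For $0<\alpha\le\delta$,
$$w_\delta(t,s)\le\alpha|s|\,1_{|t-1|>\delta}+\alpha^{-1}\min(|s|^3,|s|).$$
By (9), the second term contributes $O(\varepsilon'/\alpha)=o(\varepsilon)$. The first contributes $\alpha(\mathbb EX+\langle X\rangle)$, where $X=(1+S)1_{|A-1|>\delta}$. Now
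$$X\le(1+2A)1_{|A-1|>\delta}+\sum_yf(y)A(y)1_{A(y)>2}.$$
By (6), the last sum has means $\langle A1_{A>2}\rangle$ and $\langle A^21_{A>2}\rangle$ under $\mathbb E$ and $\langle\cdot\rangle$ respectively. So $\mathbb EX+\langle X\rangle$ is at most $V_0$ times a constant depending on $\delta$. As $\alpha$ is arbitrary, (17) follows.

*Step 2: large deviations of the rate are negligible.* Let $\theta\in(0,1/2]$. The functions $\psi$ and $\chi$ of Lemma 3 are constant on $[1-\theta/2,1+\theta/2]$. Hence $r_\psi,r_\chi\le Cw_{\theta/4}$, and $\nu_\theta=o(\varepsilon)$ by (17). Lemma 3 gives $\limsup V_\theta/\varepsilon\le C/b$ for all $b\ge1$, so $V_\theta=o(\varepsilon)$. Taking $\theta$ small, we get for every $\delta>0$
$$\mathbb E\big[(1+A)1_{|A-1|>\delta}\big]+\big\langle(1+A^2)1_{|A-1|>\delta}\big\rangle=o(\varepsilon). \tag{18}$$

*Step 3: a linear equation for the covariances.* Fix $\delta\in(0,1/4)$. Let $T$ be a smooth odd function with $0\le T'\le1$, equal to the identity on $[-\delta,\delta]$ and constant on $[2\delta,\infty)$. Put $\zeta(z)=T(A(z)-1)$.

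Fix $n\ge0$ and let $\kappa=f^{*n}$, viewed as a symmetric probability measure (the Dirac mass if $n=0$). Define
$$Y=\int\zeta(z)\,\kappa(dz),\qquad c_n=\mathbb E[\zeta(0)Y].$$
We apply rate conservation to $\zeta(0)Y$. Its jumps are $Y\Delta\zeta(0)+\zeta(0)\Delta Y+\Delta\zeta(0)\Delta Y$. The first two terms have the same mean rate, by translation invariance and the symmetry of $\kappa$.

Consider the third term. An arrival or departure at $y$ changes $\zeta(z)$ by $\pm g(z-y)$ plus an error, whose square is at most $4w_{\delta/2}(A(z),f(z-y))$. The squared errors have mean rate $o(\varepsilon)$ by (17), independently of $z$. Arrivals and departures both have mean intensity 1, and $\int g^2\le\varepsilon$. By the Cauchy–Schwarz inequality, $\Delta\zeta(0)\Delta Y$ has mean rate
$$2\int(g*g)\,d\kappa+o(\varepsilon)=2\int\tilde g^2\tilde f^{\,n}\,dk+o(\varepsilon).$$

The Taylor remainder of $t\mapsto T(t-1)$ is bounded by a multiple of $w_{\delta/2}$, and $|Y|\le1$. So $Y\Delta\zeta(0)$ has mean rate $\mathbb E[Y\,T'(A-1)(1-S)]+o(\varepsilon)$. Using $S-1=(A-1)+\sum_yf(y)(A(y)-1)$, we have
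$$\Big|T'(A-1)(S-1)-\zeta(0)-\sum_yf(y)\zeta(y)\Big|\le(1+A)1_{|A-1|>\delta}+\sum_yf(y)|A(y)-1|1_{|A(y)-1|>\delta}.$$
The right side has mean $o(\varepsilon)$ by (6) and (18). Rate conservation therefore reads
$$c_n+\mathbb E\Big[Y\sum_yf(y)\zeta(y)\Big]=\int\tilde g^2\tilde f^{\,n}\,dk+o(\varepsilon). \tag{19}$$

By (6), the second term on the left is $\langle\Theta\rangle$, where now $\Theta=\zeta(0)\int(f*\kappa)(z)\zeta(z)\,dz$. Note that $\mathbb E\Theta=c_{n+1}$. Removing the peer at the origin changes $\zeta(z)$ by at most $g(z)$, and
$$\int(f*\kappa)\,g\le\int g^2+\int(f-g)=\varepsilon .$$
Hence $|\langle\Theta\rangle-\langle\Theta^!\rangle|\le2\delta M\varepsilon$.

Also $|\Theta|\le\min(\delta,2\delta|A-1|)$. Apply Lemma 1 to $u=\pm\Theta/\delta$, using $e^u-1\le u+u^2$ for $|u|\le1$ and (8). This gives
$$|\mathbb E\Theta-\langle\Theta^!\rangle|\le10\,\delta(M-1). \tag{20}$$
Thus (19) becomes
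$$c_n+c_{n+1}=\int\tilde g^2\tilde f^{\,n}\,dk+O(\delta\varepsilon)+o(\varepsilon), \tag{21}$$
where the constant in $O(\cdot)$ depends only on $d$.

The bound (20) holds equally for $\zeta(0)^2$ in place of $\Theta$. With (8) and (18), it yields
$$2(M-1)=c_0+O(\delta\varepsilon)+o(\varepsilon). \tag{22}$$
In particular $c_0=O(\varepsilon)$.

*Step 4: inversion.* Let $\varrho$ be the spectral measure of the uncentered field $\zeta$, so that $c_n=\int\tilde f^{\,n}d\varrho$. Given $\eta>0$, choose a polynomial $P$ within $\eta$ of $1/(1+x)$ on $[2^{-d}-1,1]$. A finite linear combination of the equations (21) gives
$$\int(1+\tilde f)P(\tilde f)\,d\varrho=\int\tilde g^2P(\tilde f)\,dk+O_P(\delta\varepsilon)+o(\varepsilon).$$
The left side is within $2\eta c_0$ of $c_0$, and the integral on the right is within $\eta\varepsilon$ of $\sigma^2$. By (22),
$$\limsup\frac{|2(M-1)-\sigma^2|}{\varepsilon}\le C\eta+O_P(\delta).$$
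Let $\delta\to0$, then $\eta\to0$. Since $\sigma^2\ge\frac12\int g^2\ge\frac12(\varepsilon-\varepsilon')$, the theorem follows. ∎

## X. Appendix: Proof of Theorem 3

Let $K(z)$ be the number of peers other than $z$ within distance $R$ of $z$. Put $K=K(0)$ and $m=\mathbb EK=\pi R^2\beta_o$. We bound $\mathbb P(K=0)$ from above using the dynamics, and from below using geometry.

*Dynamics.* Take for $q$ in (7) the indicator of the disc of radius $R$. This gives $\langle AK\rangle=m$. Since $A=0$ when $K=0$,
$$\langle A(K-1)^+\rangle=m-1 .$$
Apply rate conservation to $\sum_{x\in\Phi\cap\Lambda}(K(x)-1)^+$. Per unit volume, arrivals increase it at a mean rate between $\mathbb E(K-1)^+$ and $2m$. Hence
$$\mathbb E(K-1)^+\le\langle A(K-1)^+\rangle+\Big\langle1_{K\ge2}\sum_{y:\,|y|\le R}A(y)\Big\rangle .$$
In the last sum, a peer $y$ with $K(y)=1$ is served only by the origin, so $A(y)=f(y)$. These peers contribute at most $\langle A1_{K\ge2}\rangle$. By (6), the peers with $K(y)\ge2$ contribute at most $\langle AK1_{K\ge2}\rangle$. The right side is thus at most $\langle2AK1_{K\ge2}\rangle\le4(m-1)$. Since $\mathbb E(K-1)^+=m-1+\mathbb P(K=0)$,
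$$\mathbb P(K=0)\le3(m-1). \tag{23}$$

*Geometry.* We use Fejes Tóth's theorem in the form stated in [9]. Let $\Omega$ be a convex polygon with at most six sides, let $x_1,\dots,x_n\in\mathbb R^2$, and let $u$ be non-decreasing on $[0,\infty)$. Then
$$\int_\Omega\min_iu(|x-x_i|)\,dx\ge n\int_Hu(|x|)\,dx,$$
where $H$ is the regular hexagon of area $|\Omega|/n$ centered at $0$. With $u=1_{(R,\infty)}$, it says that $n$ discs of radius $R$ cover at most an area $n|H\cap B|$ of $\Omega$, where $B$ is the disc of radius $R$ centered at $0$.

Let $\rho$ be the inradius of $H$, so that $|H|=2\sqrt3\rho^2$. Cut $H$ into twelve right triangles with a vertex at $0$. In each of them, bound $H\cap B$ by $H$ in the directions within $\pi/9$ of the apothem, and by $B$ in the remaining angle of $\pi/18$. This gives
$$|H\cap B|\le6\rho^2\tan\frac\pi9+\frac{\pi R^2}3\le0.631\,|H|+\frac{\pi R^2}3 .$$

Let $\Omega$ be a square, and let the $x_i$ be the peers within distance $R$ of it. On the torus, first extend the configuration periodically. The covered area of $\Omega$ is at most $0.631|\Omega|+n\pi R^2/3$. Take expectations, divide by $|\Omega|$ and let the square grow:
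$$\mathbb P(K=0)\ge0.369-m/3 .$$
Together with (23), this gives $m\ge1.0107$. ∎
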